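# Restart Bandits on Which the Whittle Index Policy Is Not Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Restart problems, in which activation returns a project to its initial state, are a standard benchmark for algorithms that learn Whittle indices. We ask whether the learned policy becomes optimal as the number $N$ of projects grows. For the benchmark dynamics with strictly decreasing rewards and two classes of projects, the long-run loss per step is $O(\sqrt N)$. Our main result is that this fails with more classes. We construct twenty classes, with designed decreasing rewards, for which the long-run loss is proportional to $N$ from every initial state. We also treat the standard unweighted age-of-information problem. With ten classes of unreliable channels and a suitable initial distribution, the index policy oscillates and loses an amount proportional to $N$ per step, for a time exponential in $N$.

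## 1. INTRODUCTION

A Markov Decision Process made of many components is rarely solvable by dynamic programming, because its state space grows exponentially with their number. The Restless Multi-Armed Bandit Problem (RMABP) is a central example. There are $N$ projects, of which $M$ are activated at each step. Whittle [1] proposed to attach an index to each state of each project and to activate the projects with the largest indices.

The main justification of this rule is due to Weber and Weiss [2] and was extended to several classes of projects in [3]. It says that the rule is asymptotically optimal for the average reward, provided that its mean-field dynamics has a globally attracting point. For general projects this hypothesis can fail [2, 4]. With a fixed discount factor, transients alone can make the rule suboptimal [5]. The hypothesis is nevertheless expected to hold in the structured models met in applications.

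The restart model is among the simplest of these. It is always indexable [6], and it is the usual test for reinforcement learning of the indices. The QWI algorithm [7] is observed to reach the optimal value on identical restart projects. Its loss on small heterogeneous instances is reported to be negligible [8].

A close relative is the minimization of the age of information over unreliable channels, whose index was computed in [9]. Asymptotic optimality is obtained in [10] under a recurrence assumption that is supported numerically, and in [11] for two classes under a condition on the budget. To our knowledge, no counterexample was known in either model.

Our main contribution is to show that heterogeneous restart projects can synchronize under the index policy, and that the synchronized regime can dominate the steady state. We prove three results.

* With the dynamics of [7], strictly decreasing rewards and two classes, the long-run loss is $O(\sqrt N)$ (Theorem 3.1).
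* With the same form of dynamics and twenty suitably chosen classes, the long-run loss is at least $\delta N$ for large $N$ (Theorem 4.2). This applies to the indices of every discount factor close to one, so learning them exactly does not help.
* For the unweighted age of information with ten classes, an oscillation started from a suitable distribution lasts for a time exponential in $N$. It costs $\delta N$ per step (Theorem 5.1).

## 2. RESTLESS BANDITS WITH RESTARTS

### 2.1 Problem formulation and relaxation

A *restart project* has an age $h\in\{1,\dots,S\}$, a parameter $x\in(0,1)$ and a strictly decreasing function $f$. If it is active, it earns $0$ and its next age is $1$. If it is passive, it earns $f(h)$. Its next age is then $h^+=\min(h+1,S)$ with probability $x$, and $1$ otherwise.

Projects with the same $(S,x,f)$ form a *class*. The benchmark of [7] has $S=5$, $x=0.9$ and $f(h)=0.9^h$. As in [8], exactly $M$ projects are active at each step.

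It is convenient to let every project toss a coin at every step. With probability $1-x$ the coin shows *reset*, and the next age is $1$ whatever the action.

The state in which all ages are $1$ can be reached in one step from any state. Hence the long-run average reward $G(\pi)$ of a stationary policy does not depend on the initial state, and neither does the optimum $G^*$. They are the limits, as $\gamma\uparrow1$, of $1-\gamma$ times the corresponding discounted values.

In Whittle's relaxation a single project receives a subsidy $\lambda$ when passive. Let $A(h)$ be the advantage of the passive action, and let $D(h)$ be the optimal value minus the value of activating. The Bellman equation becomes

$$A(h)=f(h)+\lambda+\gamma x\,\big(D(h^+)-D(1)\big),\qquad D(h)=\max(A(h),0).\tag{1}$$

The case $\gamma=1$ is the average reward equation, with gain $g=D(1)$ and relative value $D$.

To solve (1), replace $D(1)$ by a parameter $g$. The equation is then a contraction. Its solution is nonincreasing in $h$ and in $g$, so exactly one $g$ satisfies $D(1)=g$. The resulting $A(h)$ is continuous in $\lambda$ and strictly decreasing in $h$. Moreover $A(h)-\lambda$ is bounded, since $0\le D(1)-D(h)\le (f(1)-f(S))/(1-x)$.

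Take $\gamma=1$, and set $\Delta(h,1)=\max(A(h),0)$ and $\Delta(h,0)=\max(-A(h),0)$. Summing (1) over the projects in steady state gives, for every $\lambda$,

$$G(\pi)=B(\lambda)-E\sum_{i=1}^N\Delta_i(h_i,a_i),\qquad B(\lambda)=\sum_{i=1}^N g_i-\lambda(N-M).\tag{2}$$

In particular $G^*\le B(\lambda)$.

We will also compare a project with a copy of itself that uses the same coins. Equal ages and equal actions give equal next ages, and so does a reset. Therefore

$$P(\text{ages differ at }t+1)\le x\,\big[P(\text{ages differ at }t)+P(\text{equal ages, different actions at }t)\big].\tag{3}$$

### 2.2 Whittle index

Indexability is known [6]. We need the index in explicit form.

LEMMA 2.1. *For $\gamma\in(0,1]$, the advantage $A(h)$ has the sign of $\lambda-W^\gamma(h)$, where*

$$W^\gamma(h)=-f(h)+\sum_{j=1}^{h-1}(\gamma x)^j\big(f(j)-f(h)\big).\tag{4}$$

*The index $W^\gamma$ is strictly increasing. Given $x$, every strictly increasing sequence is the index $W^1$ of some strictly decreasing $f$.*

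PROOF. Suppose that $A(h)=0$. Then $D(j)=0$ for $j\ge h$, and $f(h)+\lambda=\gamma xD(1)$. For $j<h$ we get $D(j)=f(j)-f(h)+\gamma xD(j+1)$. Solving this recursion gives $\lambda=W^\gamma(h)$. The sign follows because $A(h)$ is continuous in $\lambda$ and $A(h)-\lambda$ is bounded.

The remaining claims follow from $W^\gamma(1)=-f(1)$ and

$$W^\gamma(h+1)-W^\gamma(h)=\big(f(h)-f(h+1)\big)\sum_{j=0}^h(\gamma x)^j.\qquad\square$$

We write $\pi^W$ for the policy that activates the $M$ projects with the largest $W^1$. Ties are broken by a fixed order of the classes, and then of the projects.

## 3. TWO CLASSES OF PROJECTS

With two classes, an activation gained by one class is lost by the other. This makes the mean-field dynamics a contraction.

THEOREM 3.1. *For any two classes of restart projects there is a constant $C$ such that $G^*-G(\pi^W)\le C\sqrt N$, for all class sizes and all $M$.*

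PROOF. Let $T_k(h)$, for $1\le h\le S_k+1$, be the number of projects of class $k$ with age at least $h$. Let $h'$ be the smallest age of class 2 that is ranked above age $h$ of class 1. Put $h'=S_2+1$ if there is none, or if $h=S_1+1$. The numbers of active projects in the two classes are

$$a_1=\max_h\min\{T_1(h),\,M-T_2(h')\},\qquad a_2=M-a_1.\tag{5}$$

Indeed, each term of the maximum is a lower bound on $a_1$. Equality holds at the youngest active age of class 1, or at $h=S_1+1$ if there is none.

The conditional mean of the next profile is $\Phi(T)$, where

$$\Phi(T)_k(h+1)=x_k\max\big(T_k(h)-a_k,\,0\big),\qquad 1\le h<S_k.$$

The entries for ages $1$ and $S_k+1$ stay constant. These formulas also define $\Phi$ on real-valued profiles.

Take two profiles $T,\tilde T$ with the same class sizes. Let $I$ be the smallest interval containing all the numbers $T_1(h)-\tilde T_1(h)$ and $\tilde T_2(h)-T_2(h)$. It contains $0$, and its length $d(T,\tilde T)$ is a metric that dominates the maximum norm.

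By (5), the number $b=a_1-\tilde a_1=\tilde a_2-a_2$ lies in $I$. After one application of $\Phi$, each of the differences above has the form $\kappa(y-b)$, with $y\in I$ and $0\le\kappa\le\bar x=\max(x_1,x_2)$. They all lie in $\bar x(I-b)$, because this interval contains $0$. Thus $\Phi$ contracts $d$ by the factor $\bar x$, and it has a fixed point $T^*$.

Each entry of the next profile has conditional variance at most $N/4$. So the expected distance between the next profile and $\Phi(T)$ is at most $(S_1+S_2)\sqrt N$. In steady state this gives

$$E\,d(T,T^*)\le (S_1+S_2)\sqrt N/(1-\bar x).$$

Let $\lambda$ be the index at which the budget runs out in $T^*$. The sum $\sum_i\Delta_i$ is a Lipschitz function of the profile and vanishes at $T^*$. Its Lipschitz constant is bounded, since $\lambda$ takes finitely many values. Now apply (2). $\square$

## 4. COUNTEREXAMPLE DESCRIPTION

The index of the marginal project acts as a price. We design a periodic price that locks nine classes into fixed schedules, in such a way that the load of these schedules reproduces the price.

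### 4.1 A cycle of length twelve

A *slot* is a time step modulo 12. The nine classes are labelled $k=3,\dots,11$, and their projects are called *oscillators*. Class $k$ has a level $\ell_k=19.5-k$ and the following parameters.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| mass $\mu_k$ | 16 | 15 | 6 | 4 | 12 | 3 | 10 | 9 | 8 |
| period $P_k$ | 12 | 12 | 12 | 12 | 6 | 12 | 12 | 4 | 3 |
| critical age $\tau_k$ | 11 | 11 | 11 | 11 | 6 | 11 | 11 | 3 | 2 |

The *home slots* of class $k$ are the slots $t\equiv k \pmod{P_k}$. The total mass at home in slot $t$ is

$$L(t)=\sum_k\mu_k\,I\{t\equiv k\ (\mathrm{mod}\ P_k)\},\tag{6}$$

which takes the following values.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $L(t)$ | 0 | 12 | 17 | 16 | 15 | 14 | 13 | 12 | 11 | 10 | 9 | 8 |

Slot $t$ is *blocked* for class $k$ if $L(t)>\ell_k$. The blocked slots are $b_k,\dots,k-1$, where $b_k=2$ for $k\le7$ and $b_k=1$ for $k\ge8$. Define

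$$F_k(t)=t+\tau_k+I\{t+\tau_k\text{ is blocked for class }k\}\pmod{12}.$$

LEMMA 4.1. *For $k\in\{7,10,11\}$, the map $F_k$ permutes the home slots cyclically. Every slot is mapped to a home slot within 12 iterations.*

PROOF. For $k=7$, the map adds 6 when $t+6$ is not blocked, and adds 7 otherwise. Slots 1 and 7 are not blocked. Every other residue class modulo 6 contains one of the blocked slots $2,\dots,6$. So any residue other than 1 increases by one within two iterations.

For $k=10,11$, we have $\tau_k=P_k-1$. The map adds $P_k$ when $t+\tau_k$ is blocked, and adds $P_k-1$ otherwise. All slots congruent to 1 modulo $P_k$ are blocked, so the home residue 2 is preserved. Every other residue class contains one of the unblocked slots $k,\dots,11,0$. So any residue other than 2 decreases by one within $12/P_k$ iterations. $\square$

### 4.2 The twenty classes

Let $n$ be even and let $M=17.5\,n$. By Lemma 2.1 we may specify the projects through their indices $W^1$.

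* **Oscillators.** Class $k=3,\dots,11$ has $\mu_kn$ projects, with $S=50$ and $x=1-\varepsilon$. The index is $-1$ at ages below $\tau_k$, and $\ell_k$ at age $\tau_k$. At ages $\tau_k<h<50$ it is $20$ if $k\in\{7,10,11\}$, and $\ell_k$ otherwise. At age 50 it is $40-k$.
* **Buffers.** For each $j=8,\dots,17$ there is a class of $n$ projects with $S=1$ and index $j$.
* **Triggers.** One class has $1100\,n$ projects, with $S=2000$ and $x=1/2$. The index is $0$ at ages below 2000, and $50$ at age 2000.

To the indices of oscillators and triggers we add distinct numbers in $(0,1/4)$ that increase with age within each class. All indices are then distinct, and strictly increasing within each class. We have $N=1193\,n$. A common affine change of the passive rewards puts them in $(0,1)$ without changing the policy.

We can now state our main result.

THEOREM 4.2. *Fix a sufficiently small $\varepsilon>0$. For these twenty classes there is $\delta>0$ such that, for all large even $n$,*

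$$G^*-G(\pi^W)\ge\delta N.$$

*Moreover, there is $\gamma_0<1$, independent of $n$, such that $\pi^W$ is also the Whittle index policy for every discount factor $\gamma\in[\gamma_0,1)$.*

### 4.3 Proof of Theorem 4.2

The last assertion holds because the indices (4) are continuous in $\gamma$ and distinct at $\gamma=1$.

For the first assertion we compare two exponentially small probabilities, in the manner of Freidlin and Wentzell [12]. One is the probability of leaving the cycle. The other is the probability of entering it from a nearly optimal state. Put $R=2059$, and take

$$\varepsilon\le 2^{-1200\cdot1193\,(R+2)}.$$

The buffers convert load into price. Counting the projects above a given index gives two facts.

**(a)** Let $8\le j\le17$ be an integer. Suppose that the number of oscillators and triggers with index above $j$ is within $n/2$ of $jn$. Then at most $M$ projects have index above $j$, and at least $M$ have index at least $j$. So all projects above $j$ are active, and all projects below $j$ are passive.

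**(b)** Suppose that at most $n/2$ oscillators have a positive index and that no trigger has age 2000. Then the active projects are those oscillators, all the buffers, and at least $7n$ of the oldest triggers.

**Step 1: the cycle is hard to leave.** An oscillator is *on schedule* if its age equals the time elapsed since its previous home slot. Consider the rule

$$\text{an oscillator is active at time }t\text{ if and only if its index exceeds }L(t).\tag{7}$$

Under (7), an oscillator that is on schedule and is not reset stays on schedule, and it is active exactly in its home slots.

Any oscillator that follows (7) for 300 steps without a reset is on schedule at the end. For $k\in\{7,10,11\}$, activations are at most 7 steps apart and their slots follow $F_k$, so Lemma 4.1 applies. In the other classes an activation occurs at least every 23 steps. Each activation is one slot earlier than the previous one, until the oscillator reaches age 11 in a blocked slot. It then waits until slot $k$. This takes at most 13 activations.

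Let $z$ be the state in which all triggers have age 1 and all oscillators of class $k$ have age $12-k$. Start $\pi^W$ from $z$ at time 0, so that every oscillator is on schedule. Call a step *quiet* if at most $n/1200$ oscillator coins show reset. We claim that if steps $0,\dots,t-1$ are quiet, then at time $t$:

1. at most $n/4$ oscillators are off schedule;
2. no trigger has age 2000;
3. the oscillators follow (7).

We argue by induction on $t$. An oscillator that is off schedule was reset in the last 300 steps, which gives 1.

For 2, fix a trigger. While it is neither activated nor reset, the number of triggers at least as old as it cannot increase. By (b), this number falls by at least $7n$ at each occurrence of slot 0. That can happen at most 157 times, so the age of the trigger is at most $12\cdot158<2000$.

By 1 and (6), the number of oscillators with index above $L(t)$ is within $n/4$ of $L(t)n$. Now 3 follows from (a), or from (b) in slot 0. This proves the claim.

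A step fails to be quiet with probability at most

$$2^N\varepsilon^{n/1200}\le 2^{-(R+1)N}.\tag{8}$$

**Step 2: the cycle is easier to enter.** Let $\sigma_k$ be the first age at which the index of class $k$ exceeds 11. For $k=3,\dots,11$ these ages are $11,11,11,11,6,11,50,4,3$. The *reference profile* has $\mu_kn/\sigma_k$ oscillators of class $k$ at each of the ages $1,\dots,\sigma_k$. Its mass with index above 11 is $\rho n$, where

$$\rho=\sum_k\frac{\mu_k}{\sigma_k}=4+2+\frac15+\frac94+\frac83\in(11.1,\,11.2).$$

For a state $X$, let $d(X)$ be the $\ell_1$ distance between its oscillator counts and the reference profile, plus the number of triggers of age 2000. Let $\mathcal E=\{X:d(X)\le n/4\}$.

In $\mathcal E$, fact (a) applies with $j=11$. In the absence of resets, the ages of class $k$ then move by the map that sends $h$ to $h+1$ if $h<\sigma_k$, and to 1 otherwise. This map preserves the reference profile and does not increase $\ell_1$ distances.

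Start from any state of $\mathcal E$ at time 0. Choose disjoint groups of triggers, one for each time $u=2000,\dots,2058$. The groups for $u\le2049$ have size $M$. The group for $u=2047+k$, with $k=3,\dots,11$, has size $M-\mu_kn$. There are enough triggers, since $59\cdot17.5<1100$.

Prescribe the coins of steps $0,\dots,R-1$ as follows.

* No oscillator is reset.
* A trigger of group $u$ is reset at every step except $u-1999,\dots,u-1$.
* All other triggers are reset at every step.

Each prescribed outcome has probability at least $1/2$, so this event has probability at least $2^{-RN}$. On it the system evolves in three phases.

1. Up to time 1999 the state stays in $\mathcal E$, and no trigger of age below 2000 is activated.
2. At each time $u=2000,\dots,2049$, group $u$ reaches age 2000 and takes the whole budget. By time 2050 every oscillator has age 50.
3. At time $2047+k$, the current group leaves room for exactly $\mu_kn$ projects. This room goes to class $k$, which has the largest remaining index.

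The state at time $R$ is therefore $z$.

**Step 3: the steady state avoids $\mathcal E$.** The states described in Step 1 are outside $\mathcal E$, because at least $15n$ oscillators of class 3 share one age. Let $K=2^{(R+1)N-1}$. By (8), the system started from $z$ avoids $\mathcal E$ for $K$ steps with probability at least $1/2$.

Let $(X_t)$ be the stationary process under $\pi^W$. Consider the events

$$\mathcal A_t=\{X_t\in\mathcal E,\text{ and }X_u\notin\mathcal E\text{ for }t+R\le u<t+R+K\}.$$

By Step 2, $P(\mathcal A_t)\ge P(X_0\in\mathcal E)\,2^{-RN-1}$. On any path, at most $R$ of the events $\mathcal A_0,\dots,\mathcal A_{K-1}$ occur. Taking expectations gives

$$P(X_0\in\mathcal E)\le 4R\,2^{-N}.\tag{9}$$

**Step 4: the loss of the index policy.** Take $\lambda=11$. Give each oscillator and each trigger a copy that uses the same coins and is active exactly when its own index exceeds 11. Start the copies independently, in their stationary distributions.

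For class $k$ this distribution is proportional to $(1-\varepsilon)^{h-1}$ on $1,\dots,\sigma_k$. A copy of a trigger has age 2000 with probability at most $2^{-1999}$. By the law of large numbers, the state of the copies satisfies $d\le n/8$ with probability tending to one as $n\to\infty$.

Changing one age changes $d$ by at most 2. Let $e_t$ be the expected number of projects whose age differs from that of their copy. By (9), $e_t\ge n/20$ for all $t$, once $n$ is large.

Let $w$ be the steady-state expected number of oscillators and triggers with $\Delta_i(h_i,a_i)>0$. By (3),

$$e_{t+1}\le(1-\varepsilon)(e_t+w).$$

Hence $w\ge\varepsilon n/20$. If $\Delta_{\min}$ is the smallest positive value of $\Delta$, then (2) gives

$$G(\pi^W)\le B(11)-\varepsilon\Delta_{\min}\,n/20.\tag{10}$$

**Step 5: the bound $B(11)$ is nearly attained.** We use the virtual-advice policy of [13]. Keep the copies of Step 4, and add copies of the buffers. Those with index above 11 are always active, and those with index below 11 are always passive.

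The expected number of active copies of oscillators and triggers lies in $(11n,\,11.5n)$. We can therefore activate the copies with index 11 independently, with a probability that makes the expected total equal to $M$. All copies then take optimal actions for $\lambda=11$, and their expected reward per step is $B(11)$.

The policy imitates the actions of the copies, altering as few as possible to meet the budget. Any coin that it does not observe, it simulates. The copies are independent, so at most $\sqrt N/2$ actions are altered per step on average. By (3), in the long run at most $\sqrt N/(2\varepsilon)$ ages differ from those of the copies on average. Hence $G^*\ge B(11)-O(\sqrt N)$. Together with (10), this proves the theorem. $\square$

## 5. AGE OF INFORMATION

The rewards of Section 4 were designed for our purpose. We now show that the same cycle occurs in a model where the costs cannot be chosen.

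### 5.1 Model and index

Each project has an age $h\in\{1,2,\dots\}$ and costs $h$ per step. An active project *succeeds* with a probability $p$ that depends on its class, and its age then becomes 1. In all other cases the age increases by one. Exactly $M$ projects are active. The Whittle index for the average cost is [9, 10]

$$W_p(h)=h+p\,h(h-1)/2.$$

We use the following precise form of this fact. For each activation charge $\lambda>0$ there are constants $g,C$ and a function $v$, with $0\le v(h)\le Ch$, such that

$$h+\lambda a+E[v(h')\mid h,a]=g+v(h)+\Delta(h,a),\tag{11}$$

where $h'$ is the next age. Here $\Delta(h,1)$ is positive if $W_p(h)<\lambda$ and is zero otherwise. Likewise $\Delta(h,0)$ is positive if $W_p(h)>\lambda$ and is zero otherwise.

Explicitly, if $W_p(\sigma-1)\le\lambda\le W_p(\sigma)$, one takes

$$g=\sigma+\frac1p-\frac{W_p(\sigma)-\lambda}{1+p(\sigma-1)},\qquad v(1)=0,\qquad v(h+1)-v(h)=\begin{cases}g-h,&h<\sigma,\\ 1/p,&h\ge\sigma.\end{cases}$$

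Let $C_T(\pi)=E\sum_{t<T}\sum_i h_i(t)$ be the total cost up to time $T$.

THEOREM 5.1. *There are ten classes with fixed success probabilities and fixed proportions, a fixed ratio $M/N$, and constants $\delta,c,T_0>0$ with the following property. For all large $N$ in an arithmetic progression, there is an initial distribution, with independent ages of uniformly bounded mean, under which:*

*(i) with probability at least $1-e^{-cN}$, the Whittle index policy acts according to a nonconstant threshold of period 12 at all times up to $e^{cN}$;*

*(ii) for every horizon $T_0\le T\le e^{cN}$,*

$$C_T(\pi^W)-\inf_\pi C_T(\pi)\ge\delta NT.$$

Thus the recurrence assumption of [10], that the relaxed optimum is approached in a time that does not grow with $N$, cannot hold for all sets of classes in this model.

### 5.2 Proof of Theorem 5.1

**Step 1: the oscillators.** Let $m$ be a large multiple of 12, let $\Lambda=m(m+1)/2$, and let $n$ be even. Class $k=3,\dots,11$ has $n\mu_k(m+P_k)/P_k$ projects. Its success probability $p_k=1-\varepsilon_k$ is defined by

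$$W_{p_k}(m+\tau_k)=\Lambda+\ell_k.$$

Since $W_1(m+\tau_k)=\Lambda+\tau_km+O(1)$, we have $\varepsilon_k>0$ for large $m$, and $\varepsilon_k\to0$ as $m\to\infty$. For large $m$, all smaller ages have index below $\Lambda$, and all larger ages have index above $\Lambda+20$.

Consider a *forced* oscillator, which is active at time $t$ exactly when its index exceeds $\Lambda+L(t)$. After a success in slot $r$, its next attempt is in slot $F_k(r)$, and it keeps trying until it succeeds. So the slots of its successes form an irreducible Markov chain

$$r\mapsto F_k(r)+\xi\pmod{12},\qquad P(\xi\ge j)=\varepsilon_k^{\,j}.$$

We claim that the stationary law $\nu_k$ of this chain tends to the uniform law on the home slots as $m\to\infty$. Every limit point is invariant under $F_k$. For $k\in\{7,10,11\}$ the claim therefore follows from Lemma 4.1.

In the other classes, $F_k(r)=r$ if $r-1$ is blocked, and $F_k(r)=r-1$ otherwise. The periodic points are thus $b_k+1,\dots,k$. Fix $r$ with $b_k<r<k$. The chain leaves $r$ with probability at least $\varepsilon_k(1-\varepsilon_k)$. It cannot enter $r$ from another slot with $\xi=0$. With $\xi=1$ it can enter only from $r-1$, and only if $r-1>b_k$. Balancing the flows gives

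$$\varepsilon_k(1-\varepsilon_k)\,\nu_k(r)\le\varepsilon_k\,\nu_k(r-1)\,I\{r-1>b_k\}+\varepsilon_k^2.$$

By induction on $r$, we get $\nu_k(r)=O(\varepsilon_k)$. Only slot $k$ keeps mass in the limit, which proves the claim.

Start the forced oscillators independently in their periodic steady state. The mean time between successes is $m+O(1)$. So an oscillator of class $k$ is active at a given time in slot $r$ with probability

$$\frac{12\,\nu_k(r)}{p_k\,(m+O(1))}.$$

By the claim and (6), we can fix $m$ so that the expected number of active forced oscillators is within $n/8$ of $L(t)n$ for all $t$. By Hoeffding's inequality, at each time and except with probability exponentially small in $n$,

$$\big|\#\{\text{active forced oscillators}\}-L(t)n\big|\le n/4.\tag{12}$$

**Step 2: the buffer.** A single class with a very poor channel replaces the ten buffer classes. Let $J=\Lambda+17$, and choose $\alpha\ge 8J(J+19)$ with $\alpha-1/2$ an integer. Set $M=\alpha n$. The buffer class has success probability $1/\alpha$ and size

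$$N_0=(\alpha+\Lambda-1/2)\,n.$$

At each age $h\le J$ its index lies in $[h,h+1/4)$. Initially, $n$ buffer projects have each of the ages $1,\dots,J$, and the rest have age $J+1$. The real oscillators start at the ages of the forced ones and use the same channel outcomes.

Let $Y_t(j)$ be the number of buffer projects of age at most $j$ at time $t$. Suppose that (12) holds at time $t$, together with

$$|Y_t(j)-jn|\le n/4\qquad\text{for all }j\le J,\tag{13}$$

and that the real and forced oscillators have the same ages.

Let $\theta_t$ be the buffer index at age $\Lambda+L(t)$. The number of projects with index above $\theta_t$ is at most $N_0-\Lambda n+n/2=M$. The number with index at least $\theta_t$ is at least $N_0-(\Lambda-1)n-n/2=M$. So $\pi^W$ activates all projects above $\theta_t$ and none below it. In particular, the real oscillators act as the forced ones.

It remains to propagate (13). Let $Z_t$ be the number of successes at time $t$ among buffer projects older than $J$, and let $Z'_t$ be the number among the other buffer projects. For $t<0$ put $Z_t=n$ and $Z'_t=0$. A project is counted by $Z$ at most once in any $J$ consecutive steps. Hence, for $j\le J$,

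$$\sum_{u=t-j}^{t-1}Z_u\le Y_t(j)\le\sum_{u=t-j}^{t-1}(Z_u+Z'_u).\tag{14}$$

Under the conditions above, all $N_0-Y_t(J)$ buffer projects older than $J$ are active. The conditional means therefore satisfy

$$|EZ_t-n|+EZ'_t\le \frac{18n}{\alpha}+\frac{(J+1)n}{\alpha}\le \frac{n}{8J}.$$

By Hoeffding's inequality, $|Z_t-n|+Z'_t\le n/(4J)$ except with probability exponentially small in $n$. As long as this has held at all earlier times, (14) implies (13).

A union bound now gives $c_1>0$ such that, for large $N$, conditions (12) and (13) hold and the threshold equals $\theta_t$ up to time $T$, with probability at least $1-Te^{-c_1N}$. This proves (i) for any $c\le c_1/2$.

**Step 3: the cost of the index policy.** As $\lambda$ increases, the total activation rate of the optimal single-project rules falls from $N$ to $0$. Let $\lambda$ be the value at which it crosses $M$. This value does not depend on $n$. Put $B=\sum_ig_i-\lambda M$, which is $O(N)$.

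During the cycle, each buffer age up to $J$ holds at least $n/2$ projects, by (13). Those of age $\Lambda+5$ are active in slot 0. Those of age $\Lambda+10$ have a larger index, yet they are passive in slot 2. Whatever the value of $\lambda$, one of these two actions has $\Delta>0$. So there is $\delta>0$ such that

$$E\sum_{t<T}\sum_i\Delta_i\ge4\delta NT\qquad\text{for }12\le T\le e^{cN}.$$

Summing (11) over projects and times gives

$$C_T(\pi^W)\ge T(B+4\delta N)-C\,E\sum_ih_i(T).$$

Ages grow by at most one per step. With $K=\lceil\sqrt T\rceil$ we therefore have $h_i(T)\le K+K^{-1}\sum_{t<T}h_i(t)$. It follows that

$$(1+C/K)\,C_T(\pi^W)\ge T(B+4\delta N)-CKN.$$

Thus $C_T(\pi^W)\ge T(B+3\delta N)$ once $T$ exceeds a constant $T_0$.

**Step 4: a better policy.** Split each class between its optimal threshold rules at $\lambda$, so that the total activation rate is $M+O(1)$. The total mean age is then $B+O(1)$. Next, raise the threshold by one for a small fixed fraction of the projects. For some $\eta>0$ and all large $N$, the rate becomes at most $M-\eta N$, while the total mean age is at most $B+\delta N$.

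Run independent stationary copies that follow these rules, started independently of the real ages. When at most $M$ copies are active, activate the corresponding projects, pass their outcomes to the copies, and fill the remaining budget arbitrarily. Otherwise act arbitrarily and simulate the copies. By Hoeffding's inequality, such an overflow has probability at most $e^{-2\eta^2N}$ at each step.

Suppose that no overflow occurs before time $t$. A project whose copy has succeeded is then no older than its copy. Any other project is older than its copy by at most its initial age, and this case requires the age of the copy to exceed $t$. With or without overflows, a real age is at most the initial age plus $t$. For a constant $C'$, the expected total age at time $t\ge1$ is therefore at most

$$B+\delta N+C'N/t+N(C'+t)\,t\,e^{-2\eta^2N}.$$

Choose $c<\eta^2$ and increase $T_0$ if necessary. Summing over $t$ bounds the cost of this policy by $T(B+2\delta N)$. Together with Step 3, this proves (ii). $\square$

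## 6. CONCLUSIONS

Restart projects with decreasing rewards are indexable, have threshold solutions and forget their past geometrically fast. These properties make the Whittle index policy asymptotically optimal for two classes, but not for an arbitrary number of classes. A learning algorithm can therefore converge to the exact indices of a restart problem and still lose a fixed amount per project. The virtual-advice policy used in our proofs avoids this loss.

Our results have three limitations. Theorem 5.1 covers exponentially long horizons from a chosen initial distribution, and it does not settle the steady state of the age-of-information model at fixed $N$. We have not determined the smallest number of classes for which the conclusion of Theorem 4.2 can hold, which lies between three and twenty. Finally, our constants are extreme, since they were chosen to shorten the proofs, and we make no claim about systems of practical size.
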